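# Random Clusters Keep the Spectral Gap of Networks with Small Vertex Leverage: Cluster Formation for Serverless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In serverless semi-decentralized federated learning (FL), a cluster should reach consensus quickly, and its data should resemble the data of the whole network. We determine, up to a logarithmic factor, how much redundancy guarantees that these goals do not conflict. Redundancy is measured by the *vertex leverage* $\ell$, the largest relative loss of Dirichlet energy caused by removing one device. Suppose a network of $N$ devices has a lazy symmetric mixing matrix and $\ell\le c\delta^4/(S^2\log N)$. We prove that, with high probability, all $S$ clusters of a uniformly random balanced partition retain a $1-\delta$ fraction of the network's spectral gap after a local rescaling of weights, however small that gap is. These clusters also attain the minimax inter-cluster heterogeneity $(S-1)/(N-1)$ in expectation. Over worst-case networks, the factor $S^2$ is necessary for every clustering rule, even one that sees the data, and the factor $\log N$ is necessary for uniform partitions. The main tool is a multiplicative spectral bound for random induced subgraphs. Without the leverage condition, we obtain both properties on sufficiently large networks, with losses polynomial in $S$, $\log N$, the maximum degree and the relaxation time.

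## I. Introduction

Semi-decentralized FL divides a device-to-device (D2D) network into clusters that train mostly on their own [2]. Wang, Chiang and Poor [1] recently proposed a serverless version, SSD-FL, and asked how its clusters should be chosen. They identify three considerations: connectivity, local data, and the optimizers that devices run. Their algorithm generates candidates by spectral bisection and scores them. It does not show that any partition is good in all three respects.

There is reason to doubt that one exists. Spectral bisection groups nearby devices, which often hold similar data, so each cluster is a biased sample. Random grouping removes the bias, but it scatters each cluster over the network and discards all but a $1/S$ fraction of the links. Two settings illustrate the problem.

- **Sensor fields.** Measurements vary with location, so a representative cluster must span the field. The spectral gap of a large geometric network is tiny, and any additive perturbation error can erase it.
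- **Mixed optimizers.** Grouping devices by optimizer makes every cluster algorithmically homogeneous. These groups are chosen with no regard to topology and might not even be connected.

We show that the conflict disappears once no single device matters too much to the network.

### A. Outline and Summary of Contributions

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV states the sampling theorem, and Sec. V applies it to cluster formation. Proofs are in the appendices.

- **Multiplicative vertex sampling (Theorem 1).** If $p^2\gtrsim\ell\log N$, a random $p$-fraction of the devices retains, after rescaling, almost all of every Laplacian eigenvalue up to the minimum weighted degree.
- **Clusters without a trade-off (Theorem 2).** Under the same condition, random clusters are representative and mix almost as fast as the whole network. Their heterogeneity is minimax optimal. Their gap is nearly optimal among representative randomized rules when the starting matrix is fastest mixing (Proposition 2).
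- **The threshold (Theorem 3).** At leverage $O(1/S^2)$, every balanced partition into connected clusters can have heterogeneity at least $S^{-3}N^{-1/2}$. At leverage $O(1/(S^2\log N))$, random clusters can be disconnected.
- **Sparse networks (Theorem 4).** Randomizing small connected cells instead of single devices removes the leverage condition, at polynomial cost.

## II. Related Work

### A. Clustering for FL

The statistical value of random grouping is known from hierarchical SGD [3], where each group has its own server. D-Cliques [4] builds representative groups when the topology can be designed freely. Here the graph is given, and a cluster may use only the links among its own members.

### B. Graph partitioning and sampling

Oveis Gharan and Trevisan [6], and recently Sun, Zhang and Zhou [7], partition graphs into pieces of high inner conductance, without control of the data in each piece. The Győri–Lovász theorem [8] and its doubly balanced variant [9] control sizes or weights, but guarantee only that the pieces are connected.

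The closest sampling result is due to Censor-Hillel et al. [10]. An $r$-vertex-connected graph stays connected when vertices are kept with probability $p$ and $rp^2\gtrsim\log N$. Theorem 1 is a spectral counterpart, with $1/\ell$ in the role of $r$.

Spielman and Srivastava [11] give multiplicative spectral bounds when *edges* are sampled independently. Bounds for random principal submatrices [12] do handle vertices, but their error is additive. On a $d$-regular graph it is at least of order $d^{-1/2}$, so they say nothing about smaller gaps.

Our proof borrows random elimination orders from Kyng and Sachdeva [13] and the matrix supermartingale from Tropp [14]. In [13], the clique created by an elimination is resampled. An induced subgraph cannot acquire new links, so we discard the clique and compensate by a deterministic rescaling.

## III. System Model

### A. Network model

The network is a graph $G$ on a set $V$ of $N\ge3$ devices. Logarithms are natural.

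**Assumption 1.** The mixing matrix $A$ is symmetric, doubly stochastic, irreducible and supported on $G$. It is lazy: $A_{vv}\ge1/2$.

Put $w_{uv}=A_{uv}$ for $u\ne v$, and $w_{vv}=0$. For $U\subseteq V$, define
$$d_v(U)=\sum_{u\in U}w_{uv},\qquad \mathcal E_U(f)=\sum_{\{u,v\}\subseteq U}w_{uv}(f_u-f_v)^2 .$$
Let $L_U$ be the matrix of $\mathcal E_U$ on $\mathbb R^U$. We omit $U$ when $U=V$, and write $d_{\min}=\min_vd_v$.

The eigenvalues of $L=I-A$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\lambda=\lambda_2$ is the *gap*. Testing with the indicator of one device gives $d_{\min}\ge(1-1/N)\lambda$.

A partition $\mathcal P$ has nonempty clusters $U_1,\dots,U_S$ of sizes $N_1,\dots,N_S$. It is *balanced* if the sizes differ by at most one.

### B. Training mechanisms and heterogeneity

Cluster $s$ uses a symmetric doubly stochastic matrix $\tilde A_s$ supported on $G[U_s]$. Let $\tilde A$ be the resulting block diagonal matrix. As in [1], devices update by
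$$\theta_v^{q+1}=\sum_u\tilde A_{uv}\theta_u^q-\eta\,\tilde g_v^q,\tag{1}$$
where $\tilde g_v^q$ is the direction produced by the optimizer of device $v$.

Let $g=(g_v)$ be Euclidean vectors, not all equal. Examples are label histograms and local gradients at a fixed model. With cluster means $\bar g_s$ and global mean $\bar g$, the *inter-cluster heterogeneity* is
$$H(\mathcal P,g)=\frac{\sum_sN_s\|\bar g_s-\bar g\|^2}{\sum_v\|g_v-\bar g\|^2}\in[0,1].$$
Clusters are representative when $H$ is small.

### C. Theoretical background

**Definition 1 (Vertex leverage).** Let
$$\mathcal C_v(f)=\min_{c\in\mathbb R}\sum_uw_{uv}(f_u-c)^2,\qquad \ell_v=\max_{\mathcal E(f)>0}\frac{\mathcal C_v(f)}{\mathcal E(f)},\qquad \ell=\max_v\ell_v .$$

Minimizing $\mathcal E(f)$ over $f_v$ leaves $\mathcal E_{V\setminus v}(f)+\mathcal C_v(f)$. Thus $\ell_v$ is the largest fraction of energy that can be lost by removing $v$. It equals one at a cut vertex. It is a generalized eigenvalue, and it does not change when all weights are scaled.

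## IV. Theoretical Results

### A. Properties of vertex leverage

Small leverage can be certified locally and does not require a large gap.

**Proposition 1 (Leverage bounds).**

(a) If $W\subseteq V$ contains all neighbors of $v$ and $\lambda_2(L_W)>0$, then $\ell_v\le\max_uw_{uv}/\lambda_2(L_W)$.

(b) Let devices in the unit square be linked, with equal weights, when they are within distance $\rho\le1$. Suppose the square is tiled by a grid of squares with side in $[\rho/4,\rho/3]$, each holding between $d$ and $2d$ devices. Then $\ell=O(1/d)$.

(c) If $\ell\le1/8$, then $w_{uv}\le2\ell d_v$ for all $u,v$. In particular $N\ge1/(2\ell)$.

*Proof.* See Appendix A.

By (a) with $W=V$, a $d$-regular expander with equal weights has $\ell=O(1/d)$. The geometric networks in (b) satisfy the same bound, although their gap is only $O(\rho^2)$.

### B. Random induced subgraphs

**Theorem 1 (Vertex sampling).** There is an absolute constant $C_1$ with the following property. Let $0<\delta<1$, let $U$ be a uniformly random $m$-subset of $V$, and put $p=m/N$. If
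$$\ell\le\frac{\delta^4p^2}{C_1\log N},$$
then with probability at least $1-N^{-3}$ all of the following hold.

(a) For every $f\in\mathbb R^U$, $\ \mathcal E_U(f)\ge(1-\delta)p^2\min\{\mathcal E(F):F|_U=f\}$.

(b) For every $j\le m$, $\ \lambda_j(L_U)\ge(1-\delta)\,p\,\min\{\lambda_j,d_{\min}\}$.

(c) For every $v$, $\ d_v(U)\le(1+\delta)p\,d_v$.

*Proof.* See Appendix B.

By scaling, the theorem holds for every connected graph with nonnegative weights. Part (b) says that the gap shrinks by at most about a factor $p$. Part (c) says that the degrees shrink by that factor too, which leaves room to enlarge the surviving weights by about $1/p$.

## V. Cluster Formation

### A. Random cluster formation

**Algorithm 1.** The input is $A$ and the sizes $N_1,\dots,N_S$.

1. Draw a partition with these sizes uniformly at random.
2. For each link $uv$ inside $U_s$ with $w_{uv}>0$, set
$$\tilde A_{uv}=w_{uv}\min\Big\{\frac{d_u}{d_u(U_s)},\frac{d_v}{d_v(U_s)}\Big\}.$$
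3. Put the remaining weight of each row on the diagonal.

The algorithm reads no data, and Step 2 exchanges one number in each direction per link. The off-diagonal entries of row $v$ sum to at most $d_v\le1/2$. Hence $\tilde A$ is always symmetric, doubly stochastic and positive semidefinite.

Devices can also draw independent, identically distributed labels without a coordinator. Given the resulting sizes, the partition is uniform.

**Theorem 2 (Fast and representative clusters).** There is an absolute constant $C_2$ with the following property. Let Assumption 1 hold, let $0<\delta<1$ and $p=\min_sN_s/N$, and suppose $\ell\le\delta^4p^2/(C_2\log N)$. Then, with probability at least $1-N^{-2}$, every cluster of Algorithm 1 satisfies
$$\lambda_2(I-\tilde A_s)\ge(1-\delta)\lambda .$$
Moreover, for every fixed $g$,
$$\mathbb E\,H(\mathcal P,g)=\frac{S-1}{N-1}.$$

*Proof.* See Appendix C.

The second identity is the standard sampling formula, used for random grouping in [3]. The new statement is that it costs almost nothing in consensus speed. For the expanders and geometric networks above, degree of order $S^2\log N$ suffices for balanced clusters and fixed $\delta$. In expectation, at most a $1/S$ fraction of the links then remains active.

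### B. Training with heterogeneous optimizers

**Corollary 1.** Assume the hypotheses of Theorem 2, and put $\gamma=(1-\delta)\lambda$.

(a) Let $\Delta_s^q$ stack the deviations of the models in cluster $s$ from their mean. With probability at least $1-N^{-2}$, every run of (1) with $\|\tilde g_v^q\|\le B$ satisfies
$$\|\Delta_s^q\|\le(1-\gamma)^q\|\Delta_s^0\|+\eta B\sqrt{N_s}/\gamma .$$

(b) Let the local losses $F_v$ be differentiable and $\sigma$-strongly convex. Let $\theta^*$ and $\theta_s^*$ minimize their averages over $V$ and over $U_s$, and put $\zeta^2=\frac1N\sum_v\|\nabla F_v(\theta^*)\|^2$. Then
$$\mathbb E\sum_s\frac{N_s}N\|\theta_s^*-\theta^*\|^2\le\frac{S-1}{N-1}\cdot\frac{\zeta^2}{\sigma^2}.$$

(c) Put $h=\frac{S-1}{N-1}+N^{-2}$. For every fixed $x\perp\mathbf 1$ and integer $\tau\ge1$,
$$\mathbb E\|\tilde A^\tau x\|^2\le\big[h+(1-h)(1-\gamma)^{2\tau}\big]\|x\|^2 .$$

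*Proof.* See Appendix C.

By (b), each cluster's objective has nearly the correct minimizer. By (c), redrawing the clusters every $\tau$ steps gives network-wide consensus with no inter-cluster regime. This is the expected-consensus condition used in [5].

Suppose now that optimizers are assigned to devices at random, independently of topology and data, as in the experiments of [1]. Given their counts, the optimizer classes form a uniform partition. If the smallest class satisfies the leverage condition, these classes can serve as the clusters. Each cluster then runs a single optimizer, is representative, and keeps the gap.

### C. Limits of cluster formation

Let $\lambda^*(G)$ be the largest gap of a lazy symmetric doubly stochastic matrix supported on $G$.

**Proposition 2 (Optimality).**

(a) For the data $g_v=e_v\in\mathbb R^V$, every partition into $S$ clusters has $H=(S-1)/(N-1)$.

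(b) Suppose a random partition has $\mathbb EH(\mathcal P,g)\le h<1$ for every fixed $g$. If its clusters always carry lazy symmetric doubly stochastic matrices of gap at least $\gamma$, then $\gamma\le\lambda^*(G)/(1-h)$.

*Proof.* See Appendix C.

The leverage condition is also close to the weakest possible.

**Theorem 3 (The threshold).** The constants in $O(\cdot)$ below are absolute.

(a) For every $S\ge3$, there are arbitrarily large networks with $\ell=O(1/S^2)$, and data $g$, with the following property. Every partition into $S$ connected clusters with sizes in $[N/(2S),2N/S]$ has
$$H(\mathcal P,g)\ge\frac1{S^3\sqrt N}.$$

(b) For every $S\ge2$, there are networks with $N\to\infty$ and $\ell=O(1/(S^2\log N))$ on which a uniform balanced partition has a disconnected cluster with probability tending to one.

*Proof.* See Appendix D.

### D. Sparse networks

By Proposition 1(c), small leverage forces large degrees. In a sparse network we first merge devices into connected cells and then randomize the cells.

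**Theorem 4 (No leverage condition).** There is an absolute constant $C_3$ with the following property. Let Assumption 1 hold, let $G$ have maximum degree $\Delta$, let $S\ge2$, and put
$$\Gamma=\big(S\Delta\lambda^{-1}\log N\big)^{C_3}.$$
If $N\ge\Gamma$, there is a random partition into $S$ clusters, independent of the data, such that:

- all sizes lie in $[N/(2S),2N/S]$;
- with weight $1/(2\Delta)$ on each internal link, every cluster has gap at least $1/\Gamma$;
- $\mathbb EH(\mathcal P,g)\le\Gamma/N$ for every fixed $g$.

*Proof.* See Appendix E.

Together with Proposition 2(b), this gives a characterization when $S$ and $\Delta$ are polylogarithmic in $N$. Such a random partition, with polylogarithmic relaxation time and expected heterogeneity $\mathrm{polylog}(N)/N$, exists if and only if $1/\lambda^*(G)$ is polylogarithmic.

## VI. Conclusion

When the vertex leverage is at most $c/(S^2\log N)$, random clusters are as representative as any rule can guarantee, and they mix almost as fast as the network. At leverage of order $1/S^2$, no rule can promise both.

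The results are theoretical and the constants have not been optimized. We do not know whether a designed partition can avoid the factor $\log N$, or whether the gap in Theorem 4 can be made linear in $\lambda$.

## Appendix A: Proof of Proposition 1

(a) We have
$$\mathcal C_v(f)\le\max_uw_{uv}\cdot\min_c\sum_{u\in W}(f_u-c)^2\le\max_uw_{uv}\cdot\frac{\mathcal E(f)}{\lambda_2(L_W)} .$$

(b) Scale the weights to one. The neighbors of $v$ lie in a rectangular block $W$ of at most $9\times9$ grid squares. Two squares sharing a side form a clique of at least $2d$ devices. On this clique, the squared deviations of $f$ from its mean sum to at most $\mathcal E_W(f)/(2d)$.

Hence the means of adjacent squares differ by $O(\mathcal E_W(f)^{1/2}/d)$. Chaining through the block gives $\min_c\sum_{u\in W}(f_u-c)^2=O(\mathcal E_W(f)/d)$. Now apply (a).

(c) Let $w=w_{uv}>0$. Testing $\mathcal C_u$ with $\mathbf 1_v$ and $\mathcal C_v$ with $\mathbf 1_u$ gives
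$$w(1-w/d_u)\le\ell d_v,\qquad w(1-w/d_v)\le\ell d_u .$$
If $w\le d_u/2$, the first inequality proves the claim.

Otherwise the second gives $w>(1-2\ell)d_v>d_v/2$. For $f=\mathbf 1_{\{u,v\}}$ we then have $\mathcal C_u(f)=w(d_u-w)/d_u\ge(d_u-w)/2$, and likewise for $v$. Adding the two bounds yields $2\ell\,\mathcal E(f)\ge\mathcal E(f)/2$. Connectivity and $N\ge3$ give $\mathcal E(f)>0$, which contradicts $\ell\le1/8$.

Summing $w_{uv}\le2\ell d_v$ over $u$ gives $N\ge1/(2\ell)$. ∎

## Appendix B: Proof of Theorem 1

We use the following form of the supermartingale argument of [14]. Write $\mathbb E_{t-1}$ for expectation given the past.

**Lemma 1.** Let $X_t,Z_t$ be a finite adapted sequence of symmetric matrices of order at most $N$, with $0\preceq X_t,Z_t\preceq R_tI$ for constants $R_t$. Let $\kappa>0$ satisfy $\kappa R_t\le1$ for all $t$, and put
$$W_t=\mathbb E_{t-1}(X_t-Z_t)+2\kappa R_t\,\mathbb E_{t-1}(X_t+Z_t).$$
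For $\xi>0$, with probability at least $1-Ne^{-\kappa\xi}$,
$$\sum_t(X_t-Z_t)\preceq\sum_tW_t+\xi I .$$

*Proof.* Let $Y_t=X_t-Z_t$. Then $\|\kappa Y_t\|\le1$ and $Y_t^2\preceq2X_t^2+2Z_t^2\preceq2R_t(X_t+Z_t)$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $\log x\le x-1$, we get $\log\mathbb E_{t-1}e^{\kappa Y_t}\preceq\kappa W_t$.

Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{T+Y}\le\operatorname{tr}\exp(T+\log\mathbb Ee^Y)$ for fixed symmetric $T$ (see [14]). With monotonicity of the trace exponential, this shows that $\operatorname{tr}\exp\big(\kappa\sum_{i\le t}(Y_i-W_i)\big)$ is a supermartingale. It starts at a value of at most $N$, so Markov's inequality finishes the proof. ∎

Put $\xi=\delta/6$ and $C_1=192\cdot6^4$. The hypothesis becomes
$$\ell\le\frac{\xi^4p^2}{192\log N}.\tag{2}$$
Proposition 1(c) applies and gives $m\ge p/(2\ell)\ge1+1/\xi\ge7$.

Generate $U$ by deleting one device at a time. Set $U_N=V$. For $n=N,\dots,m+1$, choose $v_n$ uniformly in $U_n$ and set $U_{n-1}=U_n\setminus\{v_n\}$. Then $U=U_m$. Consider the quadratic forms on $\mathbb R^V$
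$$\mathcal E_n=\mathcal E_{U_n},\qquad\mathcal M_n(f)=\sum_{v\in U_n}f_v^2,\qquad\mathcal M=\mathcal M_N .$$

**Step 1: Degrees.** Call $U_n$ *regular* if $|d_v(U_n)-\frac nNd_v|\le\xi\frac nNd_v$ for all $v\in V$. Each $w_{uv}$ is at most $2\ell d_v$, and Chernoff bounds hold for sampling without replacement [15]. So some $U_n$ is irregular with probability at most
$$2N^2\exp\big(-\xi^2p/(6\ell)\big)\le2N^{-30}.$$
Regularity of $U_m$ gives (c).

**Step 2: Scale factors.** Let $\beta_n=\xi m^2/n^2$. Define $a_N=b_N=1$ and, for $m<n\le N$,
$$a_{n-1}-a_n=\frac{2+\beta_n}n\,a_{n-1},\qquad b_{n-1}-b_n=\frac{1-\beta_n}n\,b_{n-1}.\tag{3}$$
Solving these recursions gives
$$\frac1{a_n}=\frac{n(n-1)}{N(N-1)}\prod_{i=n+1}^N\Big(1-\frac{\beta_i}{i-2}\Big),\qquad\frac1{b_n}=\frac nN\prod_{i=n+1}^N\Big(1+\frac{\beta_i}{i-1}\Big).$$
We have $\sum_{i>m}\beta_i/(i-2)\le2\xi m^2\sum_{i>m}i^{-3}\le\xi$ and $n/(n-1)\le1+\xi$. Therefore, for $m\le n\le N$,
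$$\frac{N^2}{n^2}\le a_n\le(1+3\xi)\frac{N^2}{n^2},\qquad(1-\xi)\frac Nn\le b_n\le\frac Nn.\tag{4}$$

Fix $\mu\in[0,(1-2\xi)d_{\min}]$. We will track the form $\mathcal Q_n$ against the reference form $\mathcal B$, where
$$\mathcal Q_n=a_n\mathcal E_n-\mu b_n\mathcal M_n,\qquad\mathcal B=\mathcal E+\mu\mathcal M .$$

**Step 3: One deletion.** Suppose $n>m$ and $U_n$ is regular. Abbreviate $a=a_{n-1}$ and $b=b_{n-1}$. For $v\in U_n$, put
$$\bar f_v=\frac{\sum_{u\in U_n}w_{uv}f_u}{d_v(U_n)},\qquad t_v=\frac{\mu b}{a\,d_v(U_n)} .$$
By (4), $b/a\le n/N$. Hence $t_v\le(1-2\xi)/(1-\xi)\le1-\xi$.

Deleting $v$ removes from $a\mathcal E_n-\mu b\mathcal M_n$ the form
$$T_v(f)=a\sum_{u\in U_n}w_{uv}(f_u-f_v)^2-\mu bf_v^2 .$$
Completing the square gives $T_v=X_v-Z_v+P_v$, where
$$X_v(f)=a\sum_{u\in U_n}w_{uv}(f_u-\bar f_v)^2,\qquad Z_v(f)=\frac{\mu b}{1-t_v}\bar f_v^{\,2},$$
$$P_v(f)=a\,d_v(U_n)(1-t_v)\Big(f_v-\frac{\bar f_v}{1-t_v}\Big)^2 .$$
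All three forms are nonnegative.

We first bound the individual terms. Removing neighbors can only lower the minimum that defines $\mathcal C_v$, so $X_v\preceq a\,\mathcal C_v\preceq a\ell\,\mathcal E$. By Jensen's inequality and Proposition 1(c), $\bar f_v^{\,2}\le2\ell\,d_v\,\mathcal M(f)/d_v(U_n)$. Using (4), regularity, $n\ge8$ and $\xi\le1/6$, we obtain
$$X_v,\ Z_v\preceq R_n\mathcal B,\qquad R_n=\frac{4\ell N^2}{\xi n^2}.\tag{5}$$

Next we bound the sums over $v\in U_n$. Since $\sum_vT_v=2a\mathcal E_n-\mu b\mathcal M_n$ and $P_v\succeq0$,
$$\sum_v(X_v-Z_v)\preceq2a\mathcal E_n-\mu b\mathcal M_n.\tag{6}$$
Since $\mu b\le a\,d_v(U_n)$ and $\bar f_v^{\,2}\le2f_v^2+2(f_v-\bar f_v)^2$,
$$Z_v(f)\le\frac2\xi\Big(\mu bf_v^2+a\,d_v(U_n)(f_v-\bar f_v)^2\Big).$$
Also $\sum_v\big[X_v(f)+a\,d_v(U_n)(f_v-\bar f_v)^2\big]=2a\mathcal E_n(f)$. Therefore
$$\sum_v(X_v+Z_v)\preceq\frac4\xi\big(a\mathcal E_n+\mu b\mathcal M_n\big).\tag{7}$$

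**Step 4: All deletions.** Apply Lemma 1 to the forms $X_{v_n},Z_{v_n}$ in the order of deletion, using coordinates in which $\mathcal B$ is the identity. Replace both forms by zero when $U_n$ is irregular; this is known before $v_n$ is drawn. If $\mu=0$, all forms vanish on constants, and we work modulo constants.

Take $\kappa=6\log N/\xi$. By (2) and (5), $\kappa R_n\le1$ and $8\kappa R_n/\xi\le\beta_n$. For regular $U_n$, inequalities (6) and (7), followed by (3), give
$$W_n\preceq\frac{2+\beta_n}n\,a\,\mathcal E_n-\frac{1-\beta_n}n\,\mu b\,\mathcal M_n=(a_{n-1}-a_n)\mathcal E_n-\mu(b_{n-1}-b_n)\mathcal M_n .$$
The right side equals $\mathcal Q_{n-1}-\mathcal Q_n+T_{v_n}$.

Suppose all $U_n$ are regular and the event of Lemma 1 occurs; the latter fails with probability at most $N^{-5}$. Summing over $n$ gives
$$\sum_n(X_{v_n}-Z_{v_n})\preceq\mathcal Q_m-\mathcal Q_N+\sum_nT_{v_n}+\xi\mathcal B .$$
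Substituting $T_v=X_v-Z_v+P_v$, we arrive at
$$\mathcal Q_m+\sum_{n>m}P_{v_n}\succeq(1-\xi)\mathcal E-(1+\xi)\mu\mathcal M.\tag{8}$$

**Step 5: Extension.** Given $f\in\mathbb R^U$, assign values to $v_{m+1},\dots,v_N$ in this order so that each $P_{v_n}$ vanishes. This is possible because $\bar f_{v_n}$ depends only on the values on $U_{n-1}$. The resulting extension $F$ is linear in $f$, and (8) becomes
$$a_m\mathcal E_U(f)-\mu b_m\|f\|^2\ge(1-\xi)\mathcal E(F)-(1+\xi)\mu\|F\|^2.\tag{9}$$

Taking $\mu=0$ and using (4) proves (a).

For (b), let $j\ge2$ and take $\mu=(1-2\xi)\min\{\lambda_j,d_{\min}\}$. Then $(1+\xi)\mu\le(1-\xi)\lambda_j$. So the right side of (9) is nonnegative whenever $F$ is orthogonal to the first $j-1$ eigenvectors of $L$. These are $j-1$ linear conditions on $f$. The Courant–Fischer theorem and (4) give
$$\lambda_j(L_U)\ge\frac{\mu b_m}{a_m}\ge(1-6\xi)\,p\min\{\lambda_j,d_{\min}\}.$$

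We used at most $N$ values of $\mu$. The total failure probability is at most $N^{-4}+2N^{-30}\le N^{-3}$. ∎

## Appendix C: Proofs of Theorem 2, Corollary 1 and Proposition 2

**Theorem 2.** Take $C_2=3^4C_1$. Each cluster is a uniform subset, so Theorem 1 applies to it with accuracy $\delta/3$ and $p_s=N_s/N$. All its conclusions hold for all clusters with probability at least $1-SN^{-3}\ge1-N^{-2}$.

By part (c), each weight in cluster $s$ is at least $w_{uv}/((1+\delta/3)p_s)$. By part (b) and $N\ge3/\delta$,
$$\lambda_2(I-\tilde A_s)\ge\frac{1-\delta/3}{1+\delta/3}\Big(1-\frac1N\Big)\lambda\ge(1-\delta)\lambda .$$

The variance formula for sampling without replacement gives
$$\mathbb E\,N_s\|\bar g_s-\bar g\|^2=\frac{N-N_s}{N(N-1)}\sum_v\|g_v-\bar g\|^2 .$$
Summing over $s$ proves the identity. ∎

**Corollary 1.** On the event of Theorem 2, each $\tilde A_s$ is positive semidefinite and has norm at most $1-\gamma$ on mean-zero vectors.

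(a) Subtracting cluster means in (1) gives $\|\Delta_s^{q+1}\|\le(1-\gamma)\|\Delta_s^q\|+\eta B\sqrt{N_s}$. Iterate this inequality.

(b) Put $g_v=\nabla F_v(\theta^*)$, so that $\bar g=0$. Strong convexity gives $\|\theta_s^*-\theta^*\|\le\|\bar g_s\|/\sigma$. Apply the variance formula.

(c) Put $r=(1-\gamma)^{2\tau}$. On the event of Theorem 2, $\|\tilde A^\tau x\|^2\le[r+(1-r)H(\mathcal P,x)]\|x\|^2$. Off that event, the same bound holds with $H$ replaced by one. Take expectations. ∎

**Proposition 2.** (a) The numerator of $H$ is $\sum_s(1-N_s/N)=S-1$, and the denominator is $N-1$.

(b) For nonzero $x\perp\mathbf 1$, the cluster gaps give $x^\top(I-\tilde A)x\ge\gamma(1-H(\mathcal P,x))\|x\|^2$. Hence $\mathbb E\tilde A$ has gap at least $(1-h)\gamma$. This matrix is lazy, symmetric, doubly stochastic and supported on $G$. ∎

## Appendix D: Proof of Theorem 3

Take $D$ disjoint cliques $B_1,\dots,B_D$, each of size $D$, and $r\le D$ further devices called *hubs*. In each clique choose $r$ distinct *ports*, one for each hub, and link each port to its hub. Give all links weight $1/(2D)$. Then $N=D^2+r\le2D^2$, and Assumption 1 holds.

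**Leverage.** Scale the weights to one and write $\mathcal E=\mathcal E(f)$. Let $b_j$ be the mean of $f$ on $B_j$, and let $\bar b$ be the mean of the $b_j$. The clique links give
$$\Sigma:=\sum_j\sum_{v\in B_j}(f_v-b_j)^2\le\mathcal E/D .$$
Comparing each hub $x$ with each clique through the corresponding port gives
$$D\sum_x(f_x-\bar b)^2+r\sum_j(b_j-\bar b)^2=\sum_{x,j}(f_x-b_j)^2\le2\mathcal E+2\Sigma\le4\mathcal E .$$

For a hub $x$, the choice $c=\bar b$ gives $\mathcal C_x(f)\le2\Sigma+8\mathcal E/r$. For $v\in B_j$, the choice $c=b_j$ gives $\mathcal C_v(f)\le\Sigma+8\mathcal E/D+8\mathcal E/r$. Thus $\ell\le17/r$.

**Part (a).** Let $r=\lfloor S^2/8\rfloor$ and $D>\max\{r,2S\}$. The data has one coordinate for each clique, equal to its indicator. It also has one coordinate for each hub, equal to $\sqrt D$ times the indicator of that hub's ports. The denominator of $H$ is at most $(r+1)D^2\le S^2D^2/4$.

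Consider the $SD$ pairs $(s,j)$. There are two cases.

*Case 1: $U_s\cap B_j=\emptyset$ for at least half of the pairs.* Each such pair contributes $N_s(D/N)^2\ge1/(4S)$ to the numerator of $H$. The numerator is therefore at least $D/8$.

*Case 2: $U_s$ meets $B_j$ for at least half of the pairs.* Each cluster is connected and has more than $D$ devices. So for each such pair, $U_s$ contains a port of $B_j$ together with its hub.

Some hub therefore has at least $SD/(2r)\ge4D/S$ of its ports in its own cluster $U_s$. The proportional share is $N_sD/N\le2D/S$. That hub's coordinate contributes at least
$$\frac{D\,(2D/S)^2}{N_s}\ge\frac DS$$
to the numerator.

In both cases $H\ge1/(S^3D)\ge1/(S^3\sqrt N)$.

**Part (b).** Let $r=\lfloor S^2(\log D)/6\rfloor$ and $D\to\infty$. Reveal the labels of the hubs, and choose a cluster that contains at most $r/S$ of them. Then reveal the labels of those hubs' ports, one clique at a time.

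Only $o(N)$ labels are revealed. For large $D$, each port therefore lies in the chosen cluster with conditional probability at most $4/(3S)$. So each clique has none of these ports in the cluster with conditional probability at least
$$\big(1-\tfrac4{3S}\big)^{r/S}\ge e^{-8r/(3S^2)}\ge D^{-1/2}.$$
With probability at least $1-e^{-\sqrt D}$, some clique has this property. No link of the cluster leaves that clique.

With probability at least $1-SD(1-\frac1{2S})^D$, every cluster meets every clique. When both events occur, the chosen cluster is disconnected. ∎

## Appendix E: Proof of Theorem 4

We use two known results.

- **Minors [16].** There is an absolute constant $c$ with the following property. Suppose an $N$-vertex graph has maximum degree $\Delta$, and every set $Y$ with $|Y|\le N/2$ has at least $\alpha|Y|$ boundary edges, where $0<\alpha<1$. Then the graph contains as a minor every graph with at most $\frac N{c\log N}(\alpha/\Delta)^c$ vertices and edges.
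- **Confluent flows [17].** Suppose a flow carries one unit from every vertex to a set $T$ of sinks, with vertex congestion at most $Q$. Then there is a spanning forest rooted at $T$ whose trees have at most $Q(1+\log|T|)$ vertices.

Call a quantity *polynomial* if it is at most a fixed power of $S\Delta\lambda^{-1}\log N$. We choose $C_3$ last, large enough to dominate all such powers. Testing the gap with indicators shows that $G$ has edge expansion at least $\alpha=\lambda/2$.

**Step 1: A minor with small leverage.** Let $K=\lceil CS^2\log N\rceil$, with $C$ a large absolute constant. Let $n_0$ be the largest power of two such that $n_0(K+1)$ is within the bound of [16]. Then $N/n_0$ is polynomial, and $N\ge\Gamma$ ensures $n_0\ge1000K$.

There is a $K$-regular graph $J$ on $n_0$ vertices whose nontrivial adjacency eigenvalues are at most $K/100$ in absolute value. Indeed, as in [18], take the Cayley graph of $\mathbb Z_2^{\log_2n_0}$ with $K$ random distinct nonzero generators, and apply Hoeffding's inequality to each character. Embed $J$ as a minor of $G$, with disjoint connected branch sets.

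Let $Y_0$ be the set of vertices of $J$ whose branch sets have more than $100N/n_0$ devices. Then $|Y_0|\le n_0/100$. Starting from $Y=Y_0$, repeatedly add any vertex with more than $K/2$ neighbors in $Y$. If $Y_0$ is empty, nothing is added.

Otherwise, suppose $|Y|$ reaches $2|Y_0|$. Then $Y$ spans more than $K|Y|/4$ edges. But the eigenvalue bound shows that twice this number of edges is at most $K|Y|^2/n_0+K|Y|/100\le0.03K|Y|$, a contradiction.

Hence $J'=J-Y$ has $n_1\ge n_0/2$ vertices and minimum degree at least $K/2$. By interlacing, its second adjacency eigenvalue is at most $K/100$. So its Laplacian gap is at least $K/3$. By Proposition 1(a), its leverage is at most $3/K$.

**Step 2: Cells.** Let $T$ contain one device from each branch set of $J'$, and put $Q_0=2N/(\alpha n_1)$. Every $W\subseteq V$ satisfies
$$|W|\le Q_0\big(|\partial W|+|W\cap T|\big),$$
where $\partial W$ is the edge boundary. This is immediate if $|W\cap T|\ge n_1/2$. Otherwise $\min\{|W|,N-|W|\}\ge|W|n_1/(2N)$, and it follows from expansion.

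By max-flow min-cut, all devices can send one unit to $T$ with vertex congestion at most $\Delta Q_0+1$. By [17], there is a spanning forest rooted at $T$ with trees of polynomial size.

Assign each device to the first branch set of $J'$ that it meets on the way to its root. This partitions $V$ into connected cells indexed by the vertices of $J'$. A cell has at most $100N/n_0$ times as many devices as the largest tree. So all cells have size at most some polynomial $M$.

**Step 3: Clusters.** Take a uniform balanced partition of the cells into $S$ groups, and let the clusters be their unions. Apply Theorem 1 to $J'$ with $\delta=1/2$. With probability at least $0.9$, every group induces a subgraph of $J'$ with Laplacian gap at least $K/(12S)\ge1$.

By Chernoff's bound and $N\ge\Gamma$, all cluster sizes lie in $[N/(2S),2N/S]$ with probability at least $0.9$. We condition on both events.

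*Gap.* Let $f$ be a function on a cluster, with unweighted energy $\mathcal F$. For a cell $x$, let $b_x$ be its mean and $\mathcal F_x$ its internal energy. Connectivity gives $(f_u-b_x)^2\le M\mathcal F_x$ for every $u$ in the cell.

Each edge $xy$ of $J'$ inside the group is realized by its own link $uv$ of $G$, and
$$(b_x-b_y)^2\le3\big(M\mathcal F_x+M\mathcal F_y+(f_u-f_v)^2\big).$$
Let $\bar b$ be the mean of the $b_x$. Summing over edges and using the group's gap gives $\sum_x(b_x-\bar b)^2\le3KM\mathcal F$. Consequently
$$\sum_u(f_u-\bar b)^2\le2M^2\mathcal F+6KM^2\mathcal F\le8KM^2\mathcal F .$$
With link weights $1/(2\Delta)$, the gap is at least $1/(16\Delta KM^2)\ge1/\Gamma$.

*Heterogeneity.* Assume $\bar g=0$, and let $z_x$ be the sum of $g$ over cell $x$. Before conditioning, the variance formula for sampling without replacement gives
$$\mathbb E\sum_s\Big\|\sum_{v\in U_s}g_v\Big\|^2\le\sum_x\|z_x\|^2\le M\sum_v\|g_v\|^2 .$$
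Conditioning at most doubles this expectation, and it ensures $N_s\ge N/(2S)$. Therefore $\mathbb EH(\mathcal P,g)\le4SM/N\le\Gamma/N$. ∎
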